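# Reachable Textures of the Boundary-Controlled Landau-de Gennes Model of Nematic Liquid Crystals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which textures can be produced in a nematic liquid crystal by acting only on its boundary. The model is the $L^2$-gradient flow of the one-constant Landau-de Gennes energy on a bounded Lipschitz domain in two or three dimensions, with correlation length $\varepsilon$. We assume that the isotropic state is unstable and that the critical points of the bulk potential have strictly physical eigenvalues. The control is a time-dependent anchoring tensor with physical eigenvalues, acting on the whole boundary with strength at least $C/\varepsilon$.

We first prove that initial states with eigenvalues in a suitable compact part of the physical range and gradient $O(1/\varepsilon)$ can be steered exactly to the isotropic state. The time needed is $O(1)$ from a uniform nematic state, which is the optimal order, and $O(|\log\varepsilon|)$ from all these states in three dimensions. We then show that, given one more unit of time, a target can be approached as $\varepsilon\to0$ if and only if it takes values in the global attractor of the bulk ordinary differential equation. Consequently, for small $\varepsilon$, point defects can be placed exactly in two dimensions. In three dimensions, every knot or link is, up to a small isotopy, the entire defect set at the final time of a controlled trajectory.

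## 1. Introduction

The function of a liquid crystal (LC) device depends on its texture, and especially on the position of its defects. Defect lines can be tied into knots in the laboratory with the help of colloidal particles and laser tweezers [24]. It is natural to ask what can be achieved with no access to the bulk at all.

The Landau-de Gennes (LdG) theory describes a nematic by a symmetric, traceless tensor field $Q$. Surowiec and Walker [23] set up an optimal control theory for the gradient flow of the LdG energy. They proved existence of optimal controls and first-order conditions. They also computed boundary controls that move a point defect, keep two defects apart, and bend a line defect. Their analysis does not say which targets can be attained, and they leave the exact placement of defects for future work.

The goal of this paper is to characterize the attainable targets when the correlation length $\varepsilon$ is small. We allow time-dependent controls on the whole boundary, with physical eigenvalues and anchoring strength at least $C/\varepsilon$. The answer is a pointwise condition: the target must take values in an explicit compact set $\mathcal A$. This set contains every nematic ground state and the segment joining it to $0$. The target need not satisfy any differential equation or topological condition.

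Our controls act in three stages. They first erase the initial texture. They then twist the sample until it melts, reaching the unstable state $Q\equiv0$ exactly. Finally, they introduce an exponentially small pattern, which the instability amplifies into the target. Melting is the main difficulty, because it must be completed in bounded time against an instability of rate $\varepsilon^{-2}$.

Section 2 presents the model, the results and related work. Section 3 collects facts about the forward problem. Melting is proved in Section 4, the writing of textures and defects in Section 5, and the necessary conditions in Section 6. Section 7 concludes. Appendix A contains the main construction.

## 2. Liquid Crystal Theory

*Notation.* Let $d\in\{2,3\}$, and let $\mathbf S_0$ be the space of symmetric, traceless $d\times d$ tensors with the Frobenius norm. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_d$. The domain $\Omega\subset\mathbb R^d$ is bounded and Lipschitz, with boundary $\Gamma$ and outward normal $\nu$. We fix $R\ge1$ with $\overline\Omega\subset B_R$. Constants $C$ never depend on $\varepsilon$, on the anchoring strength, or on the control.

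### 2.1. Landau-de Gennes model

For $a,b,c>0$, the bulk potential is
$$\psi(Q)=a_0-\tfrac a2|Q|^2-\tfrac b3\operatorname{tr}Q^3+\tfrac c4|Q|^4,$$
with $a_0$ chosen so that $\min\psi=0$. Its negative gradient on $\mathbf S_0$ is
$$f(Q)=aQ+b\big(Q^2-\tfrac1d|Q|^2I\big)-c|Q|^2Q.$$
The term containing $b$ vanishes if $d=2$. We study
$$Q_t-\Delta Q=\varepsilon^{-2}f(Q)\quad\text{in }\Omega\times(0,t_f),\tag{2.1}$$
$$\partial_\nu Q+\eta Q=\eta U\quad\text{on }\Gamma\times(0,t_f),\qquad Q(\cdot,0)=Q_0.\tag{2.2}$$
This is the system of [23] without a distributed control. The value $\eta=\infty$ stands for $Q=U$ on $\Gamma$. By a solution we mean a bounded weak solution in $L^2(0,t_f;H^1)$. It is unique by Gronwall's lemma, and smooth in the interior.

If $d=3$, the nonzero critical points of $\psi$ are $s_\pm(n\otimes n-I/3)$, where $|n|=1$ and $s_-<0<s_+$ are the roots of
$$\pi(s):=2cs^2-bs-3a.$$
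If $d=2$, they are $s_+(n\otimes n-I/2)$ with $s_+=\sqrt{2a/c}$. The minimizers form the set $\mathcal N=\{s_+(n\otimes n-I/d)\}$. A constant field with value in $\mathcal N$ is called a *monodomain*.

Define the compact convex sets $K_\ell=\{Q\in\mathbf S_0:\lambda_d(Q)\ge-\ell\}$. The physical range of eigenvalues, $[-1/d,(d-1)/d]$, corresponds to $K_{1/d}$. Put
$$\ell_*=\tfrac13\max\{s_+,2|s_-|\}\quad(d=3),\qquad \ell_*=\tfrac12s_+\quad(d=2).$$

**Assumption 2.1.** The critical points of $\psi$ have strictly physical eigenvalues, that is, $\ell_*<1/d$.

This is assumed throughout. It holds for the parameters in [23], where $s_+\approx0.7$ and, for $d=3$, $s_-\approx-0.24$. On $K_{1/d}$ we have $|Q|<1$, so the truncation of $\psi$ used in [23] does not affect the trajectories we construct.

Let $\Xi_s$ be the flow of the bulk equation $Q'=f(Q)$. We define
$$\mathcal A=\{Q:\Xi_s(Q)\text{ exists and is bounded for }s\le0\},\qquad \mathcal U=\{Q:\Xi_s(Q)\to0\text{ as }s\to-\infty\}.$$
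Thus $\mathcal A$ is the global attractor of the bulk equation. Lemma 3.3 shows that it is a disc if $d=2$. If $d=3$, it is a star-shaped set with interior $\mathcal U$, bounded by heteroclinic orbits.

### 2.2. Control problem and main results

Fix $\ell\in(\ell_*,1/d)$ and $M\ge1$. An initial state is *admissible* if it maps $\overline\Omega$ into $K_\ell$ and has Lipschitz constant at most $M/\varepsilon$. This allows any number of defects with cores of size $\varepsilon$. A control is *physical* if it is measurable with values in $K_{1/d}$. It then also obeys the bound $|U|\le1$ imposed in [23].

**Theorem 2.2 (melting).** *There are constants $C_0,T_0$, depending only on $d,a,b,c,\ell,M,R$, with the following property. Let $0<\varepsilon\le1/2$, let $C_0/\varepsilon\le\eta\le\infty$, and let $Q_0$ be admissible. Then there is a finite time $T(\varepsilon,Q_0)$ such that, for every $t_f\ge T(\varepsilon,Q_0)$, some physical control gives $Q(\cdot,t_f)\equiv0$. One may take*

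- *$T=T_0$ if $Q_0$ is a monodomain;*
- *$T=T_0|\log\varepsilon|$ for every admissible $Q_0$ if $d=3$.*

**Theorem 2.3 (reachable textures).** *Let $Z\in L^2(\Omega;\mathbf S_0)$.*

*(a) Suppose that $Z\in\mathcal A$ a.e., and let $\delta>0$. There is $\varepsilon_0>0$ such that, whenever $\varepsilon\le\varepsilon_0$, $\eta\ge C_0/\varepsilon$, $Q_0$ is admissible and $t_f\ge T(\varepsilon,Q_0)+1$, some physical control gives*
$$\|Q(\cdot,t_f)-Z\|_{L^2(\Omega)}\le\delta.$$
*If $Z\in C(\overline\Omega;\mathcal A)$, the uniform norm may be used instead. If $Z$ is smooth near $\overline\Omega$ with values in $\mathcal U$, any fixed $C^k(\overline\Omega)$ norm may be used, and one may also require $Q(x_j,t_f)=Z(x_j)$ at finitely many given points.*

*(b) Conversely, let $Q_n$ solve (2.1) with $\varepsilon=\varepsilon_n\to0$ up to times $t_n$ with $t_n/\varepsilon_n^2\to\infty$. The initial and boundary data are arbitrary. If $Q_n(\cdot,t_n)\to Z$ in $L^2_{\rm loc}(\Omega)$, then $Z\in\mathcal A$ a.e.*

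The *defect set* of a field $Q$ is $\{x\in\overline\Omega:\lambda_1(Q(x))=\lambda_2(Q(x))\}$, where the director is undefined. For $d=2$ this is the zero set of $Q$.

**Corollary 2.4 (placement of defects).** *Let $\delta>0$, and let $\Lambda\subset\Omega$ be either*

*(i) a finite set of points with prescribed degrees $\pm1/2$, if $d=2$; or*

*(ii) a smooth knot or link, if $d=3$.*

*For all sufficiently small $\varepsilon$, and $\eta,Q_0,t_f$ as in Theorem 2.3(a), there is a physical control with the following effect. In case (i), the defect set of $Q(\cdot,t_f)$ is exactly $\Lambda$, with the prescribed degrees. In case (ii), it is a smooth link of half-degree disclinations, isotopic to $\Lambda$ within the $\delta$-neighborhood of $\Lambda$. In both cases $\operatorname{dist}(Q(x,t_f),\mathcal N)\le\delta$ outside that neighborhood.*

**Remark 2.5.** Starting from a monodomain, a time of order one is necessary for every target that is not $\mathcal N$-valued, even with unbounded controls (Proposition 6.2). If $\eta$ stays bounded and the controls are physical, such targets need a time of order at least $1/\varepsilon$ (Proposition 6.3).

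The closest earlier results concern scalar bistable equations with constrained boundary controls [20, 22]. They follow paths of steady states, an idea developed in [7, 19], and require a long time that is not uniform in the diffusivity. When the wells have different depths, the diffusivity is small and the controls lie between the wells, barriers prevent the deeper phase from reaching the unstable state [22]. The three-dimensional LdG flow with a fixed director is such an equation, so Theorem 2.2 must use the tensor structure.

For director models, controllability has been obtained with controls in the bulk, either locally [21] or through an external field [17]. Reachable states of semilinear heat equations have been described for small holomorphic targets [9]. Knotted director fields are constructed kinematically in [4], and small-amplitude stationary Ginzburg-Landau solutions with braided vortices in [8]. We know of no earlier characterization of the large-amplitude targets reachable in the LdG flow.

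Several of our tools are borrowed:

- We restrict solutions from a larger ball, as in [22].
- We solve the equation sideways in Gevrey classes, as in [14, 16].
- We use the complex amplitude of Grenier [13], and an iteration with shrinking radii in the manner of Neishtadt [18].
- Section 5 compares the flow with the bulk equation, as in the theory of generation of interfaces and vortices [5, 15].

## 3. Preliminary results on the forward problem

### 3.1. Eigenvalue bounds and physical controls

The first lemma is a variant of known results on eigenvalue preservation; see [6].

**Lemma 3.1.** *For $\ell'\ge\ell_*$, the set $K_{\ell'}$ is preserved by $\Xi_s$, $s\ge0$. It is also preserved by (2.1) in a ball with $K_{\ell'}$-valued initial and Dirichlet data. A steady state on $\mathbb R^d$ whose eigenvalues are constant takes values in $K_{\ell_*}$.*

*Proof.* Let $\lambda_d(Q)=-\sigma<-\ell_*$, with unit eigenvector $n$. We claim that $n\cdot f(Q)n>0$. For $d=2$ this quantity is $\sigma(2c\sigma^2-a)>0$. For $d=3$ it is
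$$-a\sigma+b\sigma^2+(c\sigma-b/3)|Q|^2,\qquad\text{where }\tfrac32\sigma^2\le|Q|^2\le6\sigma^2.$$
This is affine in $|Q|^2$. Its endpoint values $\frac\sigma3\pi(-\frac32\sigma)$ and $\frac\sigma3\pi(3\sigma)$ are positive, which proves the claim.

If one of the assertions failed, $n\cdot Qn$ would have a minimum below $-\ell_*$, over all points and unit vectors $n$, away from the initial and boundary data. There $(\partial_t-\Delta)(n\cdot Qn)\le0$, contradicting the claim. ∎

We will use the interior gradient estimate for the heat equation, rescaled by $\varepsilon$. If $Q$ solves (2.1) in $B_\varepsilon(x)\times(0,T]$, with $|Q|\le C$ and with $Q(\cdot,0)$ of Lipschitz constant at most $C/\varepsilon$, then
$$|\nabla Q(x,t)|\le C_1/\varepsilon\qquad(0<t\le T),\tag{3.1}$$
where $C_1$ does not depend on $T$.

An *extended trajectory* is a continuous map $Q:B_{2R}\times[0,T]\to K_\ell$ that solves (2.1) in the sense of distributions. Extended trajectories with matching end states can be concatenated.

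**Lemma 3.2.** *Let $Q$ be an extended trajectory whose initial value has Lipschitz constant at most $C/\varepsilon$, with $\varepsilon\le1$. If $\eta\varepsilon\ge C_0:=C_1/(1/d-\ell)$, then $Q|_\Omega$ solves (2.1)–(2.2) for a physical control.*

*Proof.* Set $U=Q+\eta^{-1}\partial_\nu Q$ on $\Gamma$. By (3.1), $\lambda_d(U)\ge-\ell-C_1/(\eta\varepsilon)\ge-1/d$. ∎

It therefore suffices to construct extended trajectories.

### 3.2. The bulk attractor

For $d=3$, $q\in\mathbb R$ and $w=w_1+iw_2\in\mathbb C$, write
$$[q,w]=\frac q{\sqrt6}\begin{pmatrix}-1&0&0\\0&-1&0\\0&0&2\end{pmatrix}+\frac1{\sqrt2}\begin{pmatrix}w_1&w_2&0\\w_2&-w_1&0\\0&0&0\end{pmatrix}.$$
The eigenvalues are $2q/\sqrt6$ and $-q/\sqrt6\pm|w|/\sqrt2$. With $\beta=b/\sqrt6$, a direct computation gives
$$f([q,w])=[F(q,|w|^2),\,G(q,|w|^2)w],\tag{3.2}$$
$$F(q,m)=aq+\beta(q^2-m)-c(q^2+m)q,\qquad G(q,m)=a-2\beta q-c(q^2+m).$$
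Let $q_\pm=\sqrt{2/3}\,s_\pm$. These are the roots of $a+\beta q-cq^2$, so $q_++q_-=\beta/c$.

For $d=2$, let $[q,w]$ be the upper left $2\times2$ block of the second summand. Then $q$ is a dummy variable, and (3.2) holds with $F=q$ and $G=a-cm$.

For $d=3$, each $Q$ is conjugate by a rotation to $[r\cos\varphi,r\sin\varphi]$, with $r=|Q|$ and $\varphi\in[0,\pi/3]$. The bulk equation preserves the eigenframe and reads
$$r'=ar+\beta r^2\cos3\varphi-cr^3,\qquad\varphi'=-\beta r\sin3\varphi.\tag{3.3}$$

**Lemma 3.3.** *There is a continuous positive function $r_*$ such that*
$$\mathcal A=\{r\le r_*(\varphi)\},\qquad\mathcal U=\{r<r_*(\varphi)\}.$$
*If $d=2$, then $r=|Q|$ and $r_*\equiv\sqrt{a/c}$. If $d=3$, then $r_*(0)=q_+$, $r_*(\pi/3)=|q_-|$, and the graph of $r_*$ is the orbit of (3.3) joining these two equilibria. Moreover, $\mathcal A\subset K_{\ell_*}$, and there is a smooth diffeomorphism $\Phi:\mathbf S_0\to\mathcal U$ with*
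$$\Phi(0)=0,\qquad a\,D\Phi(P)P=f(\Phi(P)).\tag{3.4}$$

*Proof.* The formulas are clear for $d=2$. For $d=3$, the sector $0\le\varphi\le\pi/3$ is invariant. Its equilibria are the source $0$, the sink $(q_+,0)$, and the saddle $(|q_-|,\pi/3)$, which is stable in $r$ and unstable in $\varphi$. Since the flow is a gradient flow, every bounded half-orbit converges to one of them.

In the open sector $\varphi$ decreases strictly. The unstable branch of the saddle is therefore a graph over $\varphi$, and it ends at the sink. Its closure is a union of orbits and divides the sector into two invariant regions. A bounded backward orbit off this curve must tend to $0$, and so lies in the inner region. Conversely, the inner region is bounded. This proves the formulas for $\mathcal A$ and $\mathcal U$.

The set $K_{\ell_*}$ is a closed, forward invariant neighborhood of $0$. It thus contains $\mathcal U$ and its closure $\mathcal A$.

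Finally, $Df(0)=aI$ has no resonances and its spectrum lies in the Poincaré domain. By Poincaré's theorem [3, Ch. 5], there is a local analytic diffeomorphism with $\Phi(0)=0$ and $\Phi(e^{as}P)=\Xi_s(\Phi(P))$. The formula $\Phi(P)=\Xi_s(\Phi(e^{-as}P))$, with $s$ large, extends it to a diffeomorphism onto $\mathcal U$. Differentiation in $s$ gives (3.4). ∎

## 4. Exact controllability to the isotropic state

### 4.1. Steering to a monodomain

Fix $Q_*\in\mathcal N$, and put $B=B_{4R}$.

**Lemma 4.1.** *There is $\delta_0>0$ such that, for $\varepsilon\le1$, every continuous $Q_1$ on $\overline B_{2R}$ with $\|Q_1-Q_*\|_\infty\le\delta_0\varepsilon^2$ is joined to $Q_*$ by an extended trajectory of duration $2$.*

*Proof.* We use the following result of Fernández-Cara and Zuazua [11, Thm. 3.1]. For $0<T\le1$, the Dirichlet heat equation in $B$ can be steered from $y_0$ to $0$ in time $T$ by a source $h$ supported in $B\setminus\overline B_{3R}$, with $\|h\|_\infty\le e^{C/T}\|y_0\|_{L^2}$. After enlarging $C$, the state satisfies $\|y\|_\infty\le e^{C/T}\|y_0\|_\infty$. We iterate this result in the manner of [2].

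Extend $Q_1-Q_*$ to a continuous function with compact support in $B$ and the same supremum norm. Let $H=D^2\psi(Q_*)\ge0$. In terms of $v=Q-Q_*$, equation (2.1) is
$$v_t-\Delta v+\varepsilon^{-2}Hv=\varepsilon^{-2}N(v),\qquad|N(v)|\le C|v|^2\ \text{ for }|v|\le1.$$
We solve it in $B$ with zero boundary values and a source, on consecutive intervals of lengths $j^{-2}$, $j\ge1$.

Let $\varepsilon^2m_j$ be the supremum norm of $v$ at the start of the $j$th interval, and measure time from there. Take $y,h$ as above, componentwise, with $y_0$ the current value of $v$. Then $z=e^{-tH/\varepsilon^2}y$ solves the linearized equation with source $e^{-tH/\varepsilon^2}h$. It vanishes at the end of the interval, and $\|z\|_\infty\le\varepsilon^2Z_j$, where $Z_j=e^{Cj^2}m_j$.

Use the same source in the nonlinear equation. The linear semigroup is a contraction in $L^\infty$. If $Z_j$ is below a fixed small constant, Duhamel's formula and a continuity argument give
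$$\|v-z\|_\infty\le C\varepsilon^2Z_j^2\le\varepsilon^2Z_j.$$
Hence $m_{j+1}\le e^{C'j^2}m_j^2$. Since $\sum j^22^{-j}=6$, it follows that $m_j\le(e^{6C'}m_1)^{2^{j-1}}$.

For $m_1\le\delta_0$ small, all $Z_j$ are therefore as small as we wish, and $Z_j\to0$. Thus $Q$ stays in $K_\ell$ and converges uniformly to $Q_*$ at time $\sum j^{-2}<2$. We keep it constant afterwards. The sources vanish in $B_{2R}$. ∎

**Proposition 4.2.** *Let $\varepsilon\le1/2$. Every admissible $Q_0$ has an extension with Lipschitz constant at most $C/\varepsilon$ that is joined to $Q_*$ by an extended trajectory. If $d=3$, the duration is at most $C|\log\varepsilon|$.*

*Proof.* Extend $Q_0$ to $\mathbb R^d$ by Kirszbraun's theorem and project onto $K_\ell$. Then take a convex combination with $Q_*$ so that the result equals $Q_*$ outside $B_{2R}$. Solve (2.1) in $B$ with $Q=Q_*$ on $\partial B$. By Lemma 3.1, the solution is global and $K_\ell$-valued.

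Its energy $E=\int_B\big(\frac12|\nabla Q|^2+\varepsilon^{-2}\psi(Q)\big)$ satisfies $E(0)\le C\varepsilon^{-2}$ and $E'=-\|Q_t\|_{L^2}^2$. Pohozaev's identity reads
$$\int_BQ_t:(x\cdot\nabla)Q=\frac{d-2}2\int_B|\nabla Q|^2+\frac d{\varepsilon^2}\int_B\psi(Q)+2R\int_{\partial B}|\partial_\nu Q|^2.\tag{4.1}$$

If $d=3$, this gives $E\le4R\|Q_t\|_{L^2}\sqrt{2E}$, so $E'\le-E/(32R^2)$. Let $\sigma(t)=\max_{\overline B_{2R}}|Q-Q_*|$. By (3.1), we have $|Q-Q_*|\ge\sigma/2$ on a ball of radius $\sigma\varepsilon/C$. Poincaré's inequality yields
$$\sigma^5\varepsilon^3\le CE(t)\le C\varepsilon^{-2}e^{-t/(32R^2)}.$$
Thus $\sigma\le\delta_0\varepsilon^2$ after a time $C|\log\varepsilon|$.

If $d=2$, the solution converges uniformly to a steady state along a sequence of times. By (4.1), $\psi$ vanishes on this state. The state is therefore harmonic, and equals $Q_*$. So $\sigma\le\delta_0\varepsilon^2$ at some finite time.

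In both cases Lemma 4.1 completes the proof. ∎

### 4.2. Twisted steady states

In this subsection we rescale so that $\varepsilon=1$. By (3.2), $Q=[q,w]$ solves (2.1) whenever
$$q_t-\Delta q=F(q,|w|^2),\qquad w_t-\Delta w=G(q,|w|^2)w.\tag{4.2}$$
Let
$$\Sigma=\{(q,m):m\ge0,\ F(q,m)=0,\ G(q,m)\ge0\}.$$
For $(q,m)\in\Sigma$ and $|\xi|^2=G(q,m)$, the *plane wave*
$$\Pi(q,m,\xi)=[q,\sqrt m\,e^{i\xi\cdot x}]$$
is a steady state. It takes values in $K_{\ell_*}$ by Lemma 3.1. Put $J=F_qG_m-F_mG_q$.

**Lemma 4.3.** *(a) At a point of $\Sigma$ with $G>0$, there is $\omega\in(0,\sqrt G\,]$ with $mJ+2\omega^2F_q\ne0$. At a point of $\Sigma$ with $G=0$, we have $mJ\ne0$.*

*(b) If $d=2$, then $\Sigma$ is a segment from $(0,a/c)$ to $(0,0)$. If $d=3$, then $\Sigma$ contains an arc from $(-q_+/2,3q_+^2/4)$ to $(q_-,0)$, and an arc from $(-q_-/2,3q_-^2/4)$ to $(0,0)$. At the first endpoint of each arc, $G=0$.*

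*Proof.* For $d=2$ we have $J=-c$ and $F_q=1$, and everything is immediate. For $d=3$, direct computation gives
$$F=-cq(q-q_+)(q-q_-)-(\beta+cq)m,\tag{4.3}$$
$$cF=(\beta+cq)G+\beta c(2q+q_+)(2q+q_-),\tag{4.4}$$
$$J=-cF_q-2(\beta+cq)^2=-cG-2\beta(\beta+4cq).\tag{4.5}$$

(a) For the first claim, it suffices to show that $mJ$ and $F_q$ do not both vanish. If $m=0$, then $F_q\ne0$, because $F(\cdot,0)$ has simple roots. If $F_q=J=0$, then $q=-\beta/c$ by (4.5), and $q=q_-$ by (4.3). But then $F_q=3\beta q-cm<0$, a contradiction.

Now let $G=0$. By (4.4), $q=-q_\pm/2$, and the equation $G=0$ gives $m=3q_\pm^2/4>0$. By (4.5), $J=\pm2\beta c(q_+-q_-)\ne0$.

(b) Where $\beta+cq\ne0$, the equation $F=0$ determines $m$ through (4.3) and $G$ through (4.4). Both are nonnegative for $0\le q\le-q_-/2$, which gives the second arc.

For the first arc, let $D=q_++2q_-$, and let $q$ lie between $-q_+/2$ and $q_-$. At these endpoints $\beta+cq$ equals $cD/2$ and $cD$. If $D\ne0$, then throughout the interval
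$$D(\beta+cq)>0,\qquad D(q-q_-)\le0,\qquad D(2q+q_+)\ge0.$$
Also, $q$, $q-q_+$ and $2q+q_-$ are negative. Hence $m\ge0$ and $G\ge0$. If $D=0$, then $F(q_-,\cdot)\equiv0$, and we take the segment $q=q_-$, $0\le m\le3q_+^2/4$. On it $G$ decreases to $0$. ∎

The next proposition is the central step. It moves between nearby plane waves exactly, and in the diffusive time. Its neighborhoods do not depend on the size of the ball, although the waves may be unstable.

**Proposition 4.4.** *Every point of $\Sigma$ has a neighborhood $O$ in $\Sigma$ and a constant $C$ with the following property. Let $(q_0,m_0),(q_1,m_1)\in O$, $|\xi_0|^2=G(q_0,m_0)$, and $L\ge1$. Then there are a vector $\xi_1$ with $|\xi_1|^2=G(q_1,m_1)$ and a smooth $K_\ell$-valued solution of $Q_t-\Delta Q=f(Q)$ on $B_L\times\mathbb R$ such that*
$$Q=\Pi(q_0,m_0,\xi_0)\ \text{ for }t\le0,\qquad Q=\Pi(q_1,m_1,\xi_1)\ \text{ for }t\ge CL^2.$$

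*Proof.* See Appendix A. ∎

### 4.3. Proof of Theorem 2.2

Take $L=2R/\varepsilon$. Each arc in Lemma 4.3(b) is covered by finitely many of the neighborhoods in Proposition 4.4, independently of $L$. It can therefore be traversed in rescaled time $CL^2$, which is $4CR^2$ in the original variables. The equation and the set $K_\ell$ are invariant under conjugation by a constant rotation.

If $d=2$, the segment leads from a monodomain to $0$. If $d=3$, note that the constant $[-q_\pm/2,\sqrt3|q_\pm|/2]$ is conjugate to $[q_\pm,0]$. The first arc thus leads from a monodomain to the oblate constant state $[q_-,0]$. A suitable conjugate of the second arc leads from that state to $0$.

Hence every monodomain is joined to $0$ by an extended trajectory of bounded duration. For a general $Q_0$, we precede this by Proposition 4.2. We then keep $Q\equiv0$ until time $t_f$ and apply Lemma 3.2. ∎

## 5. Writing textures and placing defects

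Here and in Appendix A, $\chi$ is a fixed Gevrey function with
$$\chi=0\text{ on }(-\infty,0],\qquad\chi=1\text{ on }[1,\infty),\qquad|\chi^{(j)}|\le C^{j+1}(j!)^{3/2}.$$

**Proposition 5.1.** *Let $P:\mathbb R^d\to\mathbf S_0$ be a polynomial and $k\in\mathbb N$. For small $\varepsilon$, there is an extended trajectory on $[0,1]$ with*
$$Q(\cdot,0)=0,\qquad\|Q(\cdot,1)-\Phi\circ P\|_{C^k(\overline B_R)}\le C\varepsilon^2.$$
*The constants are uniform on bounded sets of polynomials of a fixed degree, and $Q(\cdot,1)$ depends continuously on $P$ in such a set.*

*Proof.* For $g(t)=\chi(t)(t-1)^n/n!$ and $e\in\{0,1\}$, the series
$$\sum_{j\ge0}g^{(j)}(t)\frac{x^{2j+e}}{(2j+e)!}$$
is a smooth solution of the one-dimensional heat equation. It vanishes at $t=0$ and equals $x^{2n+e}/(2n+e)!$ at $t=1$.

Take linear combinations of products of these solutions, and multiply by a spatial cutoff. This gives a smooth function $v$ on $\mathbb R^d\times[0,1]$, compactly supported and linear in $P$, with $v(\cdot,0)=0$. In $B_{2R}$ it satisfies $v_t=\Delta v$ and $v(\cdot,1)=P$.

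Put $\sigma(t)=e^{a(t-1)/\varepsilon^2}$ and $\widetilde Q=\Phi(\sigma v)$. By (3.4),
$$\widetilde Q_t-\Delta\widetilde Q-\varepsilon^{-2}f(\widetilde Q)=h-\sigma^2S,$$
where
$$h=\sigma D\Phi(\sigma v)(v_t-\Delta v),\qquad S=\sum_iD^2\Phi(\sigma v)(\partial_iv,\partial_iv).$$
Note that $h=0$ in $B_{2R}$. Let $Q$ solve $Q_t-\Delta Q-\varepsilon^{-2}f(Q)=h$ on $\mathbb R^d$ with $Q(\cdot,0)=0$. Write $Q=\widetilde Q+\sigma W$ and $f(Q)=aQ+N(Q)$. Since $\sigma'=a\varepsilon^{-2}\sigma$,
$$W_t-\Delta W=\varepsilon^{-2}\sigma^{-1}\big(N(\widetilde Q+\sigma W)-N(\widetilde Q)\big)+\sigma S,\qquad W(\cdot,0)=0.$$

We work in the norm of $C_b^k(\mathbb R^d)$, in which the heat semigroup is a contraction. We have $\|\widetilde Q\|\le C\sigma$ and $\|S\|\le C$, and $N$ has only quadratic and cubic terms. As long as $\|W\|\le1$, it follows that
$$\|W(t)\|\le C\int_0^t\sigma(s)\big(\varepsilon^{-2}\|W(s)\|+1\big)\,ds.$$
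Because $\int_0^1\sigma\le\varepsilon^2/a$, Gronwall's lemma gives $\|W\|\le C\varepsilon^2$. For small $\varepsilon$, the solution therefore exists up to $t=1$ and obeys this bound. It lies in $K_\ell$ because $\widetilde Q\in\mathcal U\subset K_{\ell_*}$. The uniformity is clear from the proof, and the continuity is continuous dependence on $h$. ∎

*Proof of Theorem 2.3(a).* We follow the extended trajectory of Section 4.3 until time $t_f-1$, and then apply Proposition 5.1. Lemma 3.2 applies to the concatenation, with a constant $C_0$ that does not depend on $P$. It remains to choose $P$.

Suppose that $Z$ is smooth and $\mathcal U$-valued. Approximate $\Phi^{-1}\circ Z$ in $C^k(\overline\Omega)$ by a polynomial $P$. Let $p_j$ be scalar polynomials with $p_j(x_i)=\delta_{ij}$. After a small correction by these, we may assume that $P(x_j)=\Phi^{-1}(Z(x_j))$.

Let $Q^\alpha$ be the final state given by Proposition 5.1 for $P+\sum_j\alpha_jp_j$, where $\alpha=(\alpha_j)$ ranges over a small closed ball. The map
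$$\alpha\mapsto\big(\alpha_j+P(x_j)-\Phi^{-1}(Q^\alpha(x_j))\big)_j$$
is continuous and of size $O(\varepsilon^2)$. For small $\varepsilon$ it has a fixed point, by Brouwer's theorem. There $Q^\alpha(x_j)=Z(x_j)$ for all $j$, and $Q^\alpha$ is as close to $Z$ in $C^k$ as we wish.

For a general $\mathcal A$-valued $Z$, note that $\theta\mathcal A$ is a compact subset of $\mathcal U$ for $0<\theta<1$, by Lemma 3.3. Hence $\Phi^{-1}(\theta Z)$ is bounded. It can be approximated by smooth maps, boundedly a.e., or uniformly if $Z$ is continuous. Composing with $\Phi$ and taking $\theta$ close to $1$ reduces the claim to the smooth case. ∎

*Proof of Corollary 2.4.* Choose a smooth map $\Psi:\mathbb R^d\to\mathbb C$ with $|\Psi|\le1$, having $0$ as a regular value and $\Psi^{-1}(0)=\Lambda$. We also require $|\Psi|=1$ outside the $\delta$-neighborhood of $\Lambda$. For $d=2$, take a product of cut-off vortices with the required indices $\pm1$. For $d=3$, take the circle-valued function on the complement of $\Lambda$ defined by a Seifert surface, and cut it off radially near $\Lambda$ (compare [4]).

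(i) Let $Z=\theta\sqrt{a/c}\,[0,\Psi]$, with $\theta<1$ close to $1$. Apply Theorem 2.3(a) in $C^1$, with interpolation at the points of $\Lambda$. The zeros of $Z$ are nondegenerate. A sufficiently $C^1$-close field that vanishes on $\Lambda$ therefore has no other zeros, and has the same indices. The degree of the director is half the index.

(ii) The tensor $Z_0=[-\frac12,\frac{\sqrt3}2\Psi]$ has eigenvalues $(1\pm3|\Psi|)/(2\sqrt6)$ and $-1/\sqrt6$. Its defect set is thus $\Lambda$. Its director is $(\cos\frac12\arg\Psi,\sin\frac12\arg\Psi,0)$, which turns by $\pi$ around each component.

By Lemma 3.3, the largest $\theta_*$ with $\theta_*Z_0\in\mathcal A$ is a continuous positive function of $|\Psi|^2$. It equals $q_+$ at $|\Psi|=1$, where $q_+Z_0\in\mathcal N$. Choose a smooth positive function $\theta$ with $\theta_*-\delta/2<\theta<\theta_*$, and set $Z=\theta(|\Psi|^2)Z_0$. This target is smooth and $\mathcal U$-valued.

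The set $\{\lambda_1=\lambda_2\}\subset\mathbf S_0$ is closed, and away from $0$ it is a submanifold of codimension two. At $[q,0]$ with $q<0$, its normal space is $\{[0,w]\}$. Hence $Z$ is transverse to it. By Thom's isotopy theorem [1, Thm. 20.2], a compact transverse preimage changes only by a small isotopy under a $C^1$-small perturbation. The director remains non-orientable around each component. Theorem 2.3(a) with $k=1$ finishes the proof. ∎

## 6. Necessary conditions

**Lemma 6.1.** *There is $C$ such that every solution of (2.1) satisfies $|Q(x,t)|\le C$ whenever $\operatorname{dist}(x,\Gamma)>\varepsilon$ and $t\ge\varepsilon^2$. If $Q_0$ is a monodomain, the restriction on $t$ may be dropped.*

*Proof.* Rescale to $\varepsilon=1$ and the unit ball. The function $y=|Q|^2$ satisfies $y_t-\Delta y\le C-cy^2$. For large $A$, the function $A\big(t^{-1}+(1-|x|^2)^{-2}\big)$ is a supersolution that is infinite on the parabolic boundary. For a monodomain, omit the term $t^{-1}$. ∎

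*Proof of Theorem 2.3(b).* Translations are continuous in $L^2$. Hence, for $\Omega'\Subset\Omega$ and $\rho>0$,
$$\int_{\Omega'}\int_{B_\rho}|Q_n(x+\varepsilon_ny,t_n)-Z(x)|^2\,dy\,dx\to0.$$
Along a subsequence, it follows that $Q_n(x+\varepsilon_n\,\cdot\,,t_n)\to Z(x)$ in $L^2_{\rm loc}(\mathbb R^d)$ for a.e. $x$.

Fix such an $x$. By Lemma 6.1 and parabolic estimates, a further subsequence of $Q_n(x+\varepsilon_ny,t_n+\varepsilon_n^2s)$ converges locally smoothly on $\mathbb R^d\times(-\infty,0]$. The limit $P$ is bounded, has bounded derivatives, and solves
$$P_s-\Delta P=f(P),\qquad P(\cdot,0)\equiv Z(x).$$

We use backward uniqueness [10, Thm. 5.1] in the following form. A bounded smooth vector field $u$ on $\mathbb R^d\times[-T,0]$ with $|u_s-\Delta u|\le C|u|$ and $u(\cdot,0)=0$ vanishes identically. This applies to $u=\nabla P$. Thus $P$ is a bounded backward orbit of the bulk equation, and $Z(x)\in\mathcal A$. ∎

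The next estimate is a local energy inequality of the kind used in [12].

**Proposition 6.2 (waiting time).** *Let $Q_0$ be a monodomain and $\zeta\in C_c^\infty(\Omega)$. If $2\varepsilon<\operatorname{dist}(\operatorname{supp}\zeta,\Gamma)$, then for every control*
$$\int_\Omega\zeta^2\psi(Q(x,t_f))\,dx\le Ct_f\int_\Omega|\nabla\zeta|^2\,dx.$$

*Proof.* By Lemma 6.1 and (3.1), $|\nabla Q|\le C/\varepsilon$ on $\operatorname{supp}\zeta$. Therefore
$$\frac d{dt}\int\zeta^2\Big(\frac{\varepsilon^2}2|\nabla Q|^2+\psi(Q)\Big)=-\varepsilon^2\int\Big(\zeta^2|Q_t|^2+2\zeta Q_t:(\nabla\zeta\cdot\nabla)Q\Big)\le C\int|\nabla\zeta|^2.$$
Integrate in time. ∎

By Fatou's lemma, approaching a target with $\psi(Z)\not\equiv0$ from a monodomain thus takes a time bounded below as $\varepsilon\to0$.

**Proposition 6.3 (weak anchoring).** *If $Q_0$ is a monodomain, $\varepsilon\le1$, $\eta<\infty$ and $U$ is physical, then*
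$$\int_\Omega\psi(Q(x,t_f))\,dx\le C\varepsilon\eta^2t_f.$$

*Proof.* Choose $\rho\ge1$ such that $f(Q):Q\le0$ for $|Q|\ge\rho$. Testing with $(|Q|^2-\rho^2)_+Q$ gives $|Q|\le\rho$. We may therefore modify $\psi$ outside this ball so that it is nonnegative with bounded Hessian. Let
$$H_t-\Delta H+\varepsilon^{-2}H=0,\qquad\partial_\nu H=\eta(U-Q),\qquad H(\cdot,0)=0.$$
Test with $H$, and use the trace inequality $\|H\|_{L^2(\Gamma)}^2\le C\varepsilon(\|\nabla H\|_{L^2}^2+\varepsilon^{-2}\|H\|_{L^2}^2)$. This gives
$$\|H(t_f)\|_{L^2}^2+\varepsilon^{-2}\int_0^{t_f}\|H\|_{L^2}^2\le C\varepsilon\eta^2t_f.$$
The difference $P=Q-H$ solves (2.1) with homogeneous Neumann data and a source bounded by $C\varepsilon^{-2}|H|$. Its energy inequality yields
$$\int_\Omega\psi(P(t_f))\le C\varepsilon^{-2}\int_0^{t_f}\|H\|_{L^2}^2.$$
Finally, $\psi(Q)\le2\psi(P)+C|H|^2$. ∎

## 7. Conclusions

For small correlation length and sufficiently strong anchoring, physical boundary controls can approach every target that arbitrary boundary controls can. These targets are the $\mathcal A$-valued fields. In particular, they include the three targets used in the experiments of [23].

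The results have several limits. Our controls depend on time, vary on the scale $\varepsilon$, and act on the whole boundary, so they do not explain the success of the time-independent controls computed in [23]. They are open-loop controls through unstable states, and we claim no robustness. The target is attained at the final time and need not persist. The defect cores in Corollary 2.4 have an arbitrarily small but fixed radius.

We do not know whether the factor $|\log\varepsilon|$ is needed for general data in three dimensions, and we have no rate for general data in two dimensions. The weakest anchoring that allows melting in bounded time lies between the orders $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$. Unequal elastic constants remain open, since we rotate space and the order parameter independently.

## Appendix A. Proof of Proposition 4.4

Fix $(q_*,m_*)\in\Sigma$, and put $G_*=G(q_*,m_*)$. We construct a modulated plane wave with an exponentially small residual, and then correct it to an exact solution.

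### A.1. Modulation equations

Let $\mu>0$ be small, and set
$$Y=\mu x_2,\qquad\tau=\mu^2t,\qquad\mathcal Iu=\int_0^Yu\,dY',\qquad\mathcal H=\partial_\tau-\partial_Y^2.$$
For a constant $p$, we look for
$$q=q(Y,\tau),\qquad w=A(Y,\tau)\exp\big(ipx_1+i\mu^{-1}\mathcal I\omega\big),$$
with $\omega(Y,\tau)$ real. In terms of $X=(q,A)$, system (4.2) becomes
$$\mu^2\mathcal HX=\mu\,\mathfrak aX_Y+\mathfrak b(X).\tag{A.1}$$
Here $\mathfrak a$ is multiplication by $(0,2i\omega)$, and
$$\mathfrak b(X)=\big(F,\ (G-p^2-\omega^2+i\mu\omega_Y-i\mu\,\mathcal I\omega_\tau)A\big),$$
with $F,G$ evaluated at $(q,|A|^2)$.

For $V=(q,A,\omega)$ and a real function $g(\tau)$, we consider the system
$$\mathcal M(V)=(0,0,g)+\mathcal R(V),\tag{A.2}$$
defined in one of two ways.

*Case 1: $G_*>0$.* Choose $\omega_*$ by Lemma 4.3(a), and choose $p$ with $p^2+\omega_*^2=G_*$. Let $A$ be complex, and set
$$\mathcal M=\big(F,\ G-p^2-\omega^2,\ \sqrt\omega A\big),\qquad\mathcal R=\Big(\mu^2\mathcal Hq,\ 0,\ \mathcal I\,\frac{A\,\mathcal I\omega_\tau-i\mu\mathcal HA}{2\sqrt\omega}\Big).$$

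*Case 2: $G_*=0$.* Take $p=\omega_*=0$. Let $A$ be real, and set
$$\mathcal M=\big(F,\ G-\omega^2,\ A^2\omega\big),\qquad\mathcal R=\big(\mu^2\mathcal Hq,\ \mu^2A^{-1}\mathcal HA,\ \mathcal I(A^2\,\mathcal I\omega_\tau)\big).$$

Let $V_*=(q_*,\sqrt{m_*},\omega_*)$. Up to sign, the Jacobian of $\mathcal M$ at $V_*$ is $m_*J+2\omega_*^2F_q$ in Case 1 and $2m_*^{3/2}J$ in Case 2. By Lemma 4.3(a), $\mathcal M$ is an analytic diffeomorphism near $V_*$. The freedom to choose $p$ is what avoids the degeneracy at the Eckhaus threshold.

Let $e=\mathcal M(V)-(0,0,g)-\mathcal R(V)$ be the residual of (A.2). Differentiating its third component, we find that the residual $E=\mu\mathfrak aX_Y+\mathfrak b(X)-\mu^2\mathcal HX$ of (A.1) is
$$E=\big(e_1,\ Ae_2+2i\mu\sqrt\omega\,\partial_Ye_3\big)\quad\text{or}\quad E=\big(e_1,\ Ae_2+i\mu A^{-1}\partial_Ye_3\big),\tag{A.3}$$
in Cases 1 and 2 respectively.

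For $(q_j,m_j)\in\Sigma$ near $(q_*,m_*)$, $j=0,1$, put
$$\omega_j=\sqrt{G(q_j,m_j)-p^2},\qquad V_j=(q_j,\sqrt{m_j},\omega_j).$$
Then $V_j$ is near $V_*$, and $\mathcal M(V_j)=(0,0,g_j)$ with $g_j$ real. Likewise $\mathcal M(V_*)=(0,0,g_*)$. After a rotation of $x$, we may assume that $\xi_0=pe_1+\omega_0e_2$, where $e_1,e_2$ here denote coordinate vectors. We take
$$\xi_1=pe_1+\omega_1e_2,\qquad g=g_0+(g_1-g_0)\chi.$$

### A.2. A scale of Banach algebras

For a formal series $u=\sum_iu_i(\tau)Y^i/i!$ with smooth real coefficients, and $0<\kappa\le1$, define
$$\|u\|_{\kappa,r}=M_u(r)=\sum_{i,j\ge0}\frac{\kappa^ir^{i+2j}}{(i+2j)!}\sup_{\tau\in\mathbb R}|u_i^{(j)}(\tau)|.$$
For vectors, we add the norms of the real components. A series of finite norm defines a smooth function on $\{|Y|<\kappa r\}\times\mathbb R$, bounded by its norm. The norm increases with $\kappa$ and $r$, and $\|\chi\|_{\kappa,3}\le C$.

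By Leibniz's rule and the inequality
$$\binom i{i'}\binom j{j'}\le\binom{i+2j}{i'+2j'},$$
these spaces are Banach algebras. Consequently, a function that is analytic near a point acts as a bounded Lipschitz map on a small ball around that point. The radius and the constants are independent of $\kappa$ and $r$.

From the definition, coefficientwise in $r$,
$$M_{\mathcal Iu}=\kappa\int_0^rM_u,\qquad M_{u_Y}\le\kappa^{-1}M_u',\qquad M_{u_\tau}\le M_u''.\tag{A.4}$$
Since the coefficients are nonnegative, we also have $M_u^{(n)}(r)\le n!\,h^{-n}M_u(r+h)$ for $h>0$. Omitting $\kappa$ from the notation, we deduce
$$\begin{aligned}\|\mathcal I(v\,\mathcal Iu_\tau)\|_r&\le\kappa^2\|v\|_r\|u\|_r,\\ \|\mathcal I(v\,\mathcal Hu)\|_r&\le2(\kappa h)^{-1}\|v\|_r\|u\|_{r+h},\\ \|v\,\mathcal Hu\|_r&\le4(\kappa h)^{-2}\|v\|_r\|u\|_{r+h}.\end{aligned}\tag{A.5}$$
For example, the left side of the first line is at most $\kappa^2\int_0^rM_vM_u'$.

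### A.3. An approximate solution

Fix $\delta>0$ with $2\delta\le\ell-\ell_*$, and so small that the analytic coefficients in $\mathcal M$ and $\mathcal R$ act on the $\delta$-ball around $V_*$.

Each term of $\mathcal R$ is one of the three expressions in (A.5), multiplied by $1$, $\mu$ or $\mu^2$ respectively. In each, $v$ is an analytic function of $V$, and $u$ is a component of $V-V_*$. With $h=\mu/\kappa^2$, we therefore have $\mathcal R(V_*)=0$ and
$$\|\mathcal R(V)-\mathcal R(V')\|_r\le C\kappa\|V-V'\|_{r+h}$$
whenever $\|V-V_*\|_{r+h}\le\delta$ and $\|V'-V_*\|_{r+h}\le\delta$.

Define
$$\mathcal T(V)=\mathcal M^{-1}\big((0,0,g)+\mathcal R(V)\big).$$
Fix $\kappa=\kappa_0$ small, and then choose the neighborhood $O$ so that $\|g-g_*\|_3$ is small. Neither choice depends on $\mu$. For $r+h\le3$ and $V,V'$ as above, $\mathcal T$ is then well defined, and
$$\|\mathcal T(V_*)-V_*\|_3\le\delta/2,\qquad\|\mathcal T(V)-\mathcal T(V')\|_r\le\tfrac12\|V-V'\|_{r+h}.$$

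Let $V^0=V_*$, $V^{n+1}=\mathcal T(V^n)$, and $N=\lfloor1/h\rfloor$, where $\mu\le\kappa_0^2$. By induction,
$$\|V^{n+1}-V^n\|_{3-nh}\le2^{-n-1}\delta\qquad(0\le n\le N).$$
Take $V=V^N$. Then $\|V-V_*\|_2\le\delta$, and the residual $e=\mathcal M(V^N)-\mathcal M(V^{N+1})$ satisfies $\|e\|_2\le C2^{-N}$. By (A.3) and (A.4),
$$\|E\|_{\kappa_0,1}\le Ce^{-\gamma/\mu},\qquad\gamma=\kappa_0^2\log2.\tag{A.6}$$

All operations are local in $\tau$, and $\mathcal R$ vanishes on constants. Hence every $V^n$ with $n\ge1$ equals $V_0$ for $\tau\le0$ and $V_1$ for $\tau\ge1$. In particular, $E$ vanishes for $\tau\notin(0,1)$.

### A.4. The exact solution

We keep $\omega$, and look for a solution $X+D$ of (A.1), with $D$ valued in $\mathbb R\times\mathbb C$. Put
$$\mathfrak c(D)=\mathfrak b(X+D)-\mathfrak b(X)-\mu\mathfrak a_YD.$$
It suffices to solve
$$D=\mathcal I^2D_\tau-\mu^{-1}\mathcal I(\mathfrak aD)-\mu^{-2}\mathcal I^2\big(\mathfrak c(D)+E\big),\tag{A.7}$$
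as one checks by differentiating twice in $Y$.

The functions $X$, $\omega$, $\omega_Y$ and $\mathcal I\omega_\tau$ are bounded in $\|\cdot\|_{\kappa_0,1}$, uniformly in $\mu$. Hence $\mathfrak a$ and $\mathfrak c$ are Lipschitz on $\{\|D\|_{\kappa,r}\le\delta\}$, uniformly in $\mu$, $\kappa\le\kappa_0$ and $r\le1$.

Introduce the complete norm
$$[\![D]\!]=\sup_{0<r\le1}e^{-\gamma r/(2\mu)}\|D\|_{\kappa,r}.$$
By (A.4) and (A.5),
$$[\![\mathcal ID]\!]\le\frac{2\kappa\mu}\gamma[\![D]\!],\qquad[\![\mathcal I^2D_\tau]\!]\le\kappa^2[\![D]\!].$$

Consider the closed set of those $D$ that vanish for $\tau\notin(0,1)$ and satisfy $[\![D]\!]\le\delta e^{-\gamma/(2\mu)}$. Its elements obey $\|D\|_{\kappa,1}\le\delta$. On this set, the right side of (A.7) has Lipschitz constant at most
$$\kappa^2+C\kappa/\gamma+C\kappa^2/\gamma^2.$$
Fix $\kappa=\kappa_1\le\kappa_0$, independently of $\mu$, so that this is at most $1/2$. By (A.6), the image of $0$ has norm at most $Ce^{-\gamma/\mu}$. This is less than $\frac12\delta e^{-\gamma/(2\mu)}$ once $\mu\le\mu_0$, for some fixed $\mu_0>0$. The contraction principle now gives a solution of (A.7).

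We have obtained a smooth exact solution of (4.2) on the slab $|x_2|<\kappa_1/\mu$. It equals the first plane wave for $t\le0$ and the second for $t\ge\mu^{-2}$. At each point, $Q=[q,w]$ is conjugate to a tensor within $2\delta$ of $[q_*,\sqrt{m_*}]\in K_{\ell_*}$. Hence $Q\in K_\ell$. Finally, take $\mu=\min\{\mu_0,\kappa_1/L\}$. Then the slab contains $B_L$, and $\mu^{-2}\le CL^2$. ∎

## References

[1] R. Abraham and J. Robbin, *Transversal Mappings and Flows*, Benjamin, 1967.

[2] F. Alabau-Boussouira, P. Cannarsa, and C. Urbani, *Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control*, NoDEA, 29 (2022).

[3] V. I. Arnold, *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed., Springer, 1988.

[4] J. Binysh and G. P. Alexander, *Maxwell's theory of solid angle and the construction of knotted fields*, arXiv:1805.10358.

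[5] X. Chen, *Generation and propagation of interfaces for reaction-diffusion equations*, J. Differential Equations, 96 (1992).

[6] A. Contreras, X. Xu, and W. Zhang, *An elementary proof of eigenvalue preservation for the co-rotational Beris-Edwards system*, J. Nonlinear Sci., 29 (2019).

[7] J.-M. Coron and E. Trélat, *Global steady-state controllability of one-dimensional semilinear heat equations*, SIAM J. Control Optim., 43 (2004).

[8] A. Enciso and D. Peralta-Salas, *Entanglement of vortices in the Ginzburg-Landau equations for superconductors*, arXiv:2402.08760.

[9] S. Ervedoza and A. Tendani-Soler, *On the reachable space for parabolic equations*, arXiv:2507.15407.

[10] L. Escauriaza, G. Seregin, and V. Šverák, *$L_{3,\infty}$-solutions of the Navier-Stokes equations and backward uniqueness*, Russian Math. Surveys, 58 (2003).

[11] E. Fernández-Cara and E. Zuazua, *Null and approximate controllability for weakly blowing up semilinear heat equations*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 17 (2000).

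[12] Th. Gallay and S. Slijepčević, *Energy flow in formally gradient partial differential equations on unbounded domains*, J. Dynam. Differential Equations, 13 (2001).

[13] E. Grenier, *Semiclassical limit of the nonlinear Schrödinger equation in small time*, Proc. Amer. Math. Soc., 126 (1998).

[14] Y.-J. L. Guo and W. Littman, *Null boundary controllability for semilinear heat equations*, Appl. Math. Optim., 32 (1995).

[15] M. Kowalczyk and X. Lamy, *Generation of vortices in the Ginzburg-Landau heat flow*, arXiv:2211.15773.

[16] B. Laroche, P. Martin, and P. Rouchon, *Motion planning for the heat equation*, Internat. J. Robust Nonlinear Control, 10 (2000).

[17] Y. Liu, *Control of harmonic map heat flow with an external field*, arXiv:1809.01447.

[18] A. I. Neishtadt, *The separation of motions in systems with rapidly rotating phase*, J. Appl. Math. Mech., 48 (1984).

[19] D. Pighin and E. Zuazua, *Controllability under positivity constraints of semilinear heat equations*, arXiv:1711.07678.

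[20] C. Pouchol, E. Trélat, and E. Zuazua, *Phase portrait control for 1D monostable and bistable reaction-diffusion equations*, arXiv:1805.10786.

[21] A. Roy and T. Takahashi, *Controlling a nematic liquid crystal flow through its director field*, arXiv:2612.38575.

[22] D. Ruiz-Balet and E. Zuazua, *Control under constraints for multi-dimensional reaction-diffusion monostable and bistable equations*, arXiv:1912.13066.

[23] T. M. Surowiec and S. W. Walker, *Optimal control of the Landau-de Gennes model of nematic liquid crystals*, arXiv:2304.06421.

[24] U. Tkalec, M. Ravnik, S. Čopar, S. Žumer, and I. Muševič, *Reconfigurable knots and links in chiral nematic colloids*, Science, 333 (2011).
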